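# Euclidean Vs Other Norms for Stochastic Condition Numbers in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each norm on the input space $\mathbb R^m$, we consider the smallest ratio of the Stochastic to the Worst-case condition number over all smooth computational problems. When $m$ exceeds an absolute constant, we show that this ratio is largest exactly for the Euclidean (inner product) norms. For such $m$, these are also the only norms minimizing the largest gap between the Worst-case and the Stochastic loss of precision. Both results come with a stability estimate of order $1/m^2$, and for condition numbers this order is sharp up to a factor $\ln m$. We also prove the optimality of Euclidean norms for $m\le7$ (condition numbers) and $m\le4$ (loss of precision). The other dimensions remain open.

## 1 Introduction

Let $f(x)\in\mathbb R^n$ be the output of a problem with input $x\in\mathbb R^m$, $m\ge2$. Throughout, $f$ is $C^1$ near $x$, $f(x)\ne0$ and $Df(x)\ne0$. The output carries any norm $\|\cdot\|$. Perturbations of the input are measured by a norm with unit ball $K$, and we call such a set $K$ a **body**. With $X$ uniform in $K$, the **Worst-case condition number**, the **Stochastic condition number** and the **Stochastic loss of precision** are

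$$
\begin{aligned}
\mathrm{WC}_K(x)&=\lim_{\delta\to0}\ \sup_{y\in K}\frac{\|f(x+\delta y)-f(x)\|}{\delta\|f(x)\|},\\
\mathrm{SC}_K(x)&=\lim_{\delta\to0}\ \mathbb E\,\frac{\|f(x+\delta X)-f(x)\|}{\delta\|f(x)\|},\\
\mathrm{SLP}_K(x)&=\lim_{\delta\to0}\ \mathbb E\log\frac{\|f(x+\delta X)-f(x)\|}{\delta\|f(x)\|},
\end{aligned}
$$

where $\log$ has base $2$. Cheung and Zhou [CZ] compare these numbers when $K$ is a Euclidean ball (norm-wise perturbations) or a box (component-wise perturbations).

Random perturbations can make a problem look better conditioned than it is. The extent of this effect is measured by the numbers $r_1(K)$ and $r_0(K)$ given by

$$
r_1(K)=\inf_f\frac{\mathrm{SC}_K(x)}{\mathrm{WC}_K(x)},\qquad
\log r_0(K)=\inf_f\big(\mathrm{SLP}_K(x)-\log\mathrm{WC}_K(x)\big).
$$

Both are unchanged by invertible linear maps of $K$. Let $B$ be the Euclidean unit ball. By Lemma 1 below and [CZ, Theorem 1 and Corollary 1], both $r_1(B)$ and $r_0(B)$ are at least $1/(e\sqrt m)$, and

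$$
r_1(B)=\frac{\Gamma(\frac{m+2}2)}{\sqrt\pi\,\Gamma(\frac{m+3}2)},\qquad
\ln r_0(B)=\begin{cases}-\frac1m-\frac1{m-2}-\dots-1&m\text{ odd},\\[2pt]-\frac1m-\frac1{m-2}-\dots-\frac12-\ln2&m\text{ even}.\end{cases}\tag{1}
$$

We ask **which norm keeps the stochastic quantities closest to the worst-case ones**, that is, which $K$ maximizes $r_1$ and $r_0$. Write $|K|$ for volume, and let $\operatorname{dist}(K)$ be the infimum of $|K\triangle E|/|K|$ over centered ellipsoids $E$ with $|E|=|K|$. Our main result is the following.

**Theorem 1.** *There are absolute constants $m_0$ and $c>0$ such that, for $m\ge m_0$, $p\in\{0,1\}$ and every body $K\subset\mathbb R^m$,*

$$
r_p(K)\le r_p(B)\exp\left(-\frac{c\operatorname{dist}(K)^2}{m^2}\right).
$$

*Moreover, $r_p(K)=r_p(B)$ if and only if $K$ is an ellipsoid.*

We now compare Theorem 1 with earlier work. The papers [WWWS], [CZ] and [A] fix a model of perturbation and vary the problem. Here the model varies too. The best earlier bound in high dimension that we know comes from the central limit theorem for inner products, conjectured by Jiang, Lee and Vempala [JLV] and derived by Liu [Li] from estimates of Letwin. Taking a random point of $K$ (in isotropic position) as the gradient of $f$, it gives $r_1(K)\le(1+O(m^{-1/2}))\,r_1(B)$. Theorem 1 removes the error term and identifies the maximizers.

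Geometrically, $r_1(K)$ is the largest $r$ such that $rK$ lies in the centroid body $\Gamma K$. By the Busemann–Petty centroid inequality [P], ellipsoids have the *smallest* centroid bodies in relative volume. Theorem 1 says that in high dimension they have the *largest* ones in the sense of inclusion. Reuter [Re], following [ANRY], studied the equation $\Gamma K=rK$ near the ball. Like them, we use spherical harmonics and remove the second harmonic by a linear map. In our problem only an inclusion is known, so $K$ need not be smooth, and $K$ is not assumed to be near the ball.

The next theorem has an elementary proof.

**Theorem 2.** *Let $p=1$ and $m\le7$, or let $p=0$ and $m\le4$. Then $r_p(K)\le r_p(B)$ for every body $K\subset\mathbb R^m$, with equality only for ellipsoids. In every dimension, $r_1(K)\le1.09\,r_1(B)$ and $r_0(K)\le1.21\,r_0(B)$.*

**Note:** We have not computed $m_0$. We expect ellipsoids to be the maximizers in the remaining dimensions as well, but we do not prove it.

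The last theorem shows that the maximum is very flat. For $p=1$, the factor $1/m^2$ in Theorem 1 is optimal up to $\ln m$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all large $m$, some body $K\subset\mathbb R^m$ has $\operatorname{dist}(K)\ge1$ and*

$$
r_1(K)\ge r_1(B)\left(1-\frac{C\ln m}{m^2}\right).
$$

Theorems 1, 2 and 3 are proved in Sections 2, 3 and 4.

## 2 Proof of Theorem 1

Fix $p\in\{0,1\}$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector or tensor. Put $M_1(\xi)=\mathbb E|\xi|$ and $M_0(\xi)=\exp\mathbb E\ln|\xi|$. Let $h_K(g)=\max_{y\in K}\langle y,g\rangle$, and for unit vectors $\theta$ let $\rho(\theta)=\max\{t:t\theta\in K\}$. Note that $\rho\le h_K$.

**Lemma 1.** $\displaystyle r_p(K)=\inf_{g\ne0}\frac{M_p(\langle X,g\rangle)}{h_K(g)}.$

*Proof.* Let $A=Df(x)$. The quotients $(f(x+\delta y)-f(x))/\delta$ converge to $Ay$ in $C^1(K)$. For small $\delta$, one of their coordinates has a directional derivative bounded away from zero. That coordinate, evaluated at $X$, has uniformly bounded density, so the logarithms are uniformly integrable. Hence $r_p(K)$ is the infimum of $M_p(\|AX\|)/\max_K\|Ay\|$.

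Choose $z$ of dual norm one with $h_K(A^Tz)=\max_K\|Ay\|$. Since $\|AX\|\ge|\langle X,A^Tz\rangle|$, it suffices to consider scalar problems. Every $g\ne0$ is the gradient of one. ∎

Let $\sigma$ be the uniform probability on $S^{m-1}$, and let $\tau$ be a coordinate of a $\sigma$-random point. Let $R$ be the length of a uniform point of $B$. Then $r_p(B)=M_p(R)M_p(\tau)$.

We use standard facts on spherical harmonics [G]. The harmonics of degree $k\ge1$ form a space of dimension $d_k$, with $(m/2k)^k\le d_k\le m^k$ for $m\geq 3$. The squares of an orthonormal basis of this space sum to $d_k$. Write $\phi_k$ for the component of degree $k$ of a function $\phi$. For a kernel $Q$ on $[-1,1]$, let

$$
[Q]\phi(\theta)=\int Q(\langle\theta,y\rangle)\phi(y)\,d\sigma(y).
$$

By the Funk–Hecke formula, $[Q]$ multiplies harmonics of degree $k$ by a number of absolute value at most $\|Q(\tau)\|_2/\sqrt{d_k}$. This number is zero if $Q$ is a polynomial of degree less than $k$.

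For $q>0$ and even $k$, the multiplier of $|s|^q/\mathbb E|\tau|^q$ is $\prod_{0\le j<k/2}\frac{q-2j}{m+q+2j}$ (see [Ru]). Our kernel is

$$
\kappa(s)=\frac{|s|}{\mathbb E|\tau|}-1\quad(p=1),\qquad\kappa(s)=\ln|s|-\mathbb E\ln|\tau|\quad(p=0).
$$

Taking $q=1$, or differentiating at $q=0$, gives its multipliers in even degree:

$$
\lambda_0=0,\qquad\lambda_2=\frac1{m+p},\qquad\lambda_{k+2}=-\frac{k-p}{m+p+k}\,\lambda_k\quad(k\ge2).\tag{2}
$$

From $k=2$ on, the signs alternate and $|\lambda_k|$ decreases. For fixed $k\geq 2$, $|\lambda_k|$ has order $m^{-k/2}$. The sign $\lambda_4<0$ will be essential.

We also use the following known theorems.

* **(KLS)** If $X$ is uniform in a body, then $\operatorname{Var}F(X)\le C\|\operatorname{Cov}X\|_{op}\,\mathbb E|\nabla F(X)|^2$ for Lipschitz $F$. This is [BKL, Theorem 1.1], which builds on a criterion of Song and Zhang. It implies $\mathbf{Prob}\big(|X|\le\mathbb E|X|-t\|\operatorname{Cov}X\|_{op}^{1/2}\big)\le Ce^{-ct}$.
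* **(Slicing)** $(\det\operatorname{Cov}X)^{1/2m}\le C|K|^{1/m}$ [KL].
* **(Hausdorff–Young)** Let $\hat F(\xi)=\int e^{i\langle\xi,y\rangle}F(y)\,dy$, $q\ge2$ and $1/q+1/q'=1$. Then $\int|\hat F|^q\le(2\pi)^m(e/q)^{m/2}\|F\|_{q'}^q$. This follows from the sharp constant in [Be].
* **(Isoperimetry)** Let $\Phi$ be the standard normal distribution function. If $\sigma(A)=\Phi(z)$, then the geodesic $r$-neighbourhood of $A$ has measure at least $\Phi(z+r\sqrt{m-2})$ [BL].

Define

$$
Z=\int\rho^{m+p}d\sigma,\qquad\varphi=\rho^{m+p}/Z,\qquad d\mu=\varphi\,d\sigma,\qquad u=[\kappa]\varphi .
$$

Let $\Theta$ have law $\mu$, and write $\|\cdot\|_\mu$ and $\|\cdot\|_\sigma$ for the two $L^2$ norms. The next lemma uses the classical position of Lewis [Le].

**Lemma 2.** *After a linear map, we have $\varphi_2=0$, $M_p(|X|)=M_p(R)$, $Z=|K|/|B|$ and $\mathbb E_\mu\ln\rho\ge0$. Moreover, for all unit $\theta$,*

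$$
M_p(\langle X,\theta\rangle)\le m^{-1/2}\qquad\text{and}\qquad M_p(\langle X,\theta\rangle)\le r_p(B)\,e^{u(\theta)}.
$$

*Proof.* Minimize $M_p(|AX|)$ over $\det A=1$. The minimum exists, since $M_p(|AX|)\ge\|A\|_{op}\inf_\theta M_p(\langle X,\theta\rangle)$ and the infimum is positive. Replace $K$ by its image. The first order condition is $\mathbb E|X|^{p-2}\langle AX,X\rangle=0$ for all traceless $A$. In polar coordinates this reads $\mathbb E\,\Theta\Theta^T=I/m$, that is, $\varphi_2=0$.

Now dilate $K$ so that $M_p(|X|)=M_p(R)$. For $p=0$ this means $\mathbb E_\mu\ln\rho=0$. For $p=1$ it means $\mathbb E_\mu\rho^{-1}=1$, and Jensen's inequality gives $\mathbb E_\mu\ln\rho\ge0$. In both cases $Z=\int\rho^md\sigma=|K|/|B|$.

Polar coordinates also give $M_p(\langle X,\theta\rangle)=M_p(R)M_p(\langle\Theta,\theta\rangle)$. This is at most $m^{-1/2}$. It equals $r_0(B)e^{u(\theta)}$ if $p=0$, and $r_1(B)(1+u(\theta))$ if $p=1$. ∎

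For the rest of this section, $m$ is large, $K$ is as in Lemma 2, and

$$
r_p(K)\ge e^{-\varepsilon}r_p(B)\quad\text{for some }0\le\varepsilon\le m^{-2}.\tag{3}
$$

By Lemmas 1 and 2,

$$
w:=u+\varepsilon-\ln\rho\ge0\qquad\text{and}\qquad\mathbb E_\mu w\le\varepsilon+\mathbb E_\mu u.\tag{4}
$$

We will bound $u$ by the harmonics of $\varphi$, and bound those harmonics by $u$ and $w$. Going once around this loop gains a factor $1/m$.

**Lemma 3.** *We have $\varphi\le C^m$, and $\ln\rho$ is $C\sqrt m$-Lipschitz. There is a symmetric random vector $W$, with $|W|\le\sqrt m$ and Poincaré constant at most $C$, whose law is within $Ce^{-c\sqrt m}$ of that of $\sqrt m\,\Theta$ in total variation.*

*Proof.* By (3), Lemma 2 and $r_p(B)\ge1/(e\sqrt m)$, we have $h_K\le e^2$ on the sphere.

A log-concave variable $\xi$ of variance $s^2$ has density at most $1/s$, so $M_p(\xi)\ge cs$. Hence $\operatorname{Cov}X\le(C/m)I$. By (KLS), $X$ has Poincaré constant at most $C/m$. Since $\mathbb E|X|\ge M_p(R)\ge e^{-1/m}$, we also get $\mathbf{Prob}(|X|<1/2)\le Ce^{-c\sqrt m}$. Therefore

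$$
\frac1{2m}\le\frac{\mathbb E|X|^p}m=\mathbb E|X|^{p-2}\langle X,\theta\rangle^2\le4\,\mathbb E\langle X,\theta\rangle^2+Ce^{-c\sqrt m},
$$

and $\operatorname{Cov}X\ge(c/m)I$. By (Slicing), $Z\ge c^m$, so $\varphi\le C^m$. Also $h_K\ge c/\sqrt m$, so $K\supset(c/\sqrt m)B$. Thus $1/\rho$, which is the norm of $K$ restricted to the sphere, is $C\sqrt m$-Lipschitz. It is at least $e^{-2}$, which gives the claim on $\ln\rho$.

Let $X'$ have density proportional to $\max(|y|,1/2)^p$ on $K$. This weight lies in $[1/2,e^2]$, so $X'$ has Poincaré constant at most $C/m$. Take $W=\sqrt m\,X'/\max(|X'|,1/2)$, a $2\sqrt m$-Lipschitz image of $X'$. With $|y|$ in place of $\max(|y|,1/2)$, the same construction gives $\sqrt m\,\Theta$. The bound on $\mathbf{Prob}(|X|<1/2)$ finishes the proof. ∎

Let $N$ be the least even integer with $N\ge\ln^3m$. Put $a_k=\|\varphi_k\|_\sigma$. Then $a_k=\sup\mathbb E_\mu Y$, where $Y$ runs over harmonics of degree $k$ with $\|Y\|_\sigma=1$. Put $b_k=\sup\mathbb E_\mu Y^2$ over the same $Y$. We have

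$$
b_k\ge1,\qquad\mathbb E_\mu\varphi_k=a_k^2\le b_k,\qquad\|\varphi_k\|_\mu\le a_k\sqrt{b_k}\le b_k.
$$

**Lemma 4.** *For $1\le k\le N$ and such $Y$,*

$$
\operatorname{Var}_\mu Y\le Ck\,b_{k-1}\qquad\text{and}\qquad b_k\le(Ck)^{4k}m^{\lfloor k/4\rfloor}.
$$

*Proof.* View $Y$ as a homogeneous harmonic polynomial. Since $Y^2\le m^N$ on $B$, replacing $\Theta$ by $W/\sqrt m$ changes the mean, second moment and variance of $Y$ by at most $1$. The derivatives $\partial_iY$ are harmonic of degree $k-1$, and $\sum_i\|\partial_iY\|_\sigma^2=k(2k+m-2)\le2km$. The Poincaré inequality for $W$ gives the first claim.

Next we bound the cumulant tensors $\Lambda_j$ of $W$. (Bounds of this form for log-concave vectors appear in [BKL].) Define symmetric tensors $P_j(y)$, the Appell polynomials of $W$, by

$$
\frac{e^{\langle z,y\rangle}}{\mathbb Ee^{\langle z,W\rangle}}=\sum_{j\ge0}\frac{\langle P_j(y),z^{\otimes j}\rangle}{j!}.
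$$

Then $\mathbb EP_j(W)=0$ for $j\ge1$. For a symmetric tensor $A$ with slices $A_i$, we have $\partial_i\langle A,P_j\rangle=j\langle A_i,P_{j-1}\rangle$. Induction and the Poincaré inequality give

$$
\mathbb E\langle A,P_j(W)\rangle^2\le C^j(j!)^2|A|^2.
$$

Differentiating $\ln\mathbb Ee^{\langle z,W\rangle}$ shows that the $i$th slice of $\Lambda_{j+1}$ is $\mathbb E\,W_iP_j(W)$. By Cauchy–Schwarz, $|\Lambda_j|\le C^jj!\sqrt m$. Odd cumulants vanish, and $|\Lambda_2-I|\le1$ by Lemmas 2 and 3.

Write $Y(y)=\langle A,(\sqrt m\,y)^{\otimes k}\rangle$ with $A$ symmetric and traceless. Then

$$
1=\|Y\|_\sigma^2=\frac{k!\,m^k}{m(m+2)\cdots(m+2k-2)}|A|^2\ge|A|^2.
$$

The tensor $\mathbb EW^{\otimes k}$ is a sum of products of cumulants, one product for each of the at most $k^k$ partitions of $\{1,\dots,k\}$. When we pair it with the traceless $A$, each $\Lambda_2$ may be replaced by $\Lambda_2-I$. A partition has at most $\lfloor k/4\rfloor$ blocks of size at least four. Hence $a_k\le(Ck)^{2k}m^{\lfloor k/4\rfloor/2}$. Iterating $b_k\le a_k^2+Ck\,b_{k-1}$ from $b_0=1$ gives the second claim. ∎

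**Lemma 5.** *With the sum taken over even $k$,*

$$
\Big\|u-\sum_{4\le k\le34}\lambda_k\varphi_k\Big\|_\mu\le m^{-6}.
$$

*Proof.* Let $\psi=\varphi-\sum_{k\le34}\varphi_k$. Since $\varphi$ is even, $\lambda_0=0$ and $\varphi_2=0$, we must bound $[\kappa]\psi$.

Let $R'$ be an independent copy of $R$. Put $\Psi(t)=\mathbb E\cos(tRR')$ and $T_t=[\Psi(t\,\cdot)]$. For fixed $m$, $\Psi(t)=O(1/t)$ at infinity. We have

$$
\int_0^\infty\frac{\Psi(t)-\Psi(ts)}t\,dt=\ln|s|,\qquad\int_0^\infty\frac{1-\Psi(ts)}{t^2}\,dt=\frac\pi2(\mathbb ER)^2|s|.
$$

For fixed $m$, the first integrand has $L^1$ norm $O(1+|\ln|s||)$, and the second is nonnegative. So Fubini's theorem applies. Since $\int\psi\,d\sigma=0$ and $\mathbb E|\tau|\ge c/\sqrt m$,

$$
\|[\kappa]\psi\|_\mu\le C\sqrt m\int_0^\infty\|T_t\psi\|_\mu\frac{dt}{t^{1+p}}.\tag{5}
$$

We split the integral at $t_0=\sqrt m\ln m$.

*Small $t$.* By Lemma 4, $b_k/\sqrt{d_k}\le m^{-k/5}$ for $k\le N$. So for every bounded kernel $Q$,

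$$
\|[Q]\varphi_k\|_\mu\le\|Q(\tau)\|_2\,m^{-k/5}\qquad(0\le k\le N).\tag{6}
$$

Write $\Psi(ts)=1+Q_t(s)+E_t(s)$, where $1+Q_t$ is the Taylor polynomial of degree less than $N$. Then $|E_t(s)|\le(ts)^N/N!$. Since $\mathbb E\tau^{2N}\le(2N/m)^N$, for $t\le t_0$ we have

$$
\eta:=\left\|\frac{(t\tau)^N}{N!}\right\|_2\le\left(\frac{4t}{\sqrt{mN}}\right)^N\le e^{-N}\min(1,t^2).
$$

As $\varphi\ge0$, we have $|[E_t]\varphi|\le[(ts)^N/N!]\varphi$ pointwise. By (6), the right side has $\mu$-norm at most $2\eta$. Applying (6) also to the terms with $k\le34$ gives $\|[E_t]\psi\|_\mu\le4\eta$.

Next, $\|Q_t(\tau)\|_2\le3\min(1,t^2)$, and $[Q_t]\psi$ involves only degrees $35\le k<N$. By (6) again,

$$
\|T_t\psi\|_\mu\le Cm^{-7}\min(1,t^2)\qquad(t\le t_0).
$$

This range contributes at most $Cm^{-13/2}\ln m$ to (5).

*Large $t$.* Let $\phi\le C^m$ be any even probability density on the sphere. Let $V$ have density $F(y)=\phi(y/|y|)/|B|$ on $B$. Then $\|F\|_{q'}^q\le\|F\|_\infty\le(C\sqrt m)^m$. By (Hausdorff–Young), for $q\ge2$,

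$$
\mathbb E|\hat F(tV)|^q\le\|F\|_\infty\,t^{-m}\int|\hat F|^q\le\left(\frac{C_1m}{t\sqrt q}\right)^m,
$$

with $C_1$ absolute. Since $T_t\phi(\theta)=\mathbb E\hat F(tR\theta)$, Jensen's inequality gives

$$
\|T_t\phi\|_{L^2(\phi\,d\sigma)}\le\left(\frac{C_1m}{t\sqrt q}\right)^{m/q}.
$$

Let $t_1=eC_1m/\sqrt2$. For $t\le t_1$, the choice $q=(eC_1m/t)^2$ gives the bound $e^{-ct^2/m}$. For $t\ge t_1$, the choice $q=2$ gives $(t_1/(et))^{m/2}$. Therefore

$$
\int_{t_0}^\infty\|T_t\phi\|_{L^2(\phi\,d\sigma)}\frac{dt}t\le Ce^{-c\ln^2m}.\tag{7}
$$

Let $\beta_k(t)$ be the multipliers of $T_t$. Apply (7) to $\phi=1$, and to $\phi=1+Y/\sqrt{d_k}$ for a unit harmonic $Y$ of even degree $k\ge2$. In the latter case $\int\phi\,T_t\phi\,d\sigma=\beta_0+\beta_k/d_k$. We get $\int_{t_0}^\infty|\beta_k(t)|\,dt/t\le Cd_ke^{-c\ln^2m}$.

Finally, (7) applies to $\varphi$ by Lemma 3, and

$$
\|T_t\psi\|_\mu\le\|T_t\varphi\|_\mu+\sum_{k\le34}|\beta_k(t)|\,b_k .
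$$

So this range contributes at most $m^Ce^{-c\ln^2m}$ to (5). ∎

Put $\ell=(m+p)\ln\rho$, so that $\varphi=e^\ell/Z$. We measure the distance from $K$ to the ball by

$$
D=\mathbb E_\mu\min(\ell^2,1)\qquad\text{and}\qquad H=\|\sqrt\varphi-1\|_\sigma .
$$

Since $\ell=(m+p)(u+\varepsilon-w)$ and $w\ge0$, we have $\min(\ell^2,1)\le2(m+p)^2(u+\varepsilon)^2+2(m+p)w$. By (3) and (4),

$$
D\le C\big(m^2\|u\|_\mu^2+m\max(\mathbb E_\mu u,0)+m\varepsilon\big).\tag{8}
$$

**Lemma 6.** $D\le C/m$.

*Proof.* For even $k$ with $6\le k\le34$, (2) and Lemma 4 give $|\lambda_k|b_k\le Cm^{\lfloor k/4\rfloor-k/2}\le Cm^{-2}$. By (4) and Lemma 5,

$$
-m^{-2}\le\mathbb E_\mu u\le\lambda_4a_4^2+Cm^{-2}.
$$

Since $\lambda_4\le-cm^{-2}$, we get $\mathbb E_\mu u\le Cm^{-2}$ and $a_4\le C$. Hence $\|u\|_\mu\le|\lambda_4|a_4\sqrt{b_4}+Cm^{-2}\le Cm^{-3/2}$. Now use (8). ∎

The number $D$ only sees directions that carry $\mu$-mass. The next lemma shows that these fill a fixed part of the sphere.

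**Lemma 7.** *We have $c\le Z\le C$ and $H^2\le CmD$. For $1\le k\le34$, we have $b_k\le C$ and $a_k^2\le CmD$.*

*Proof.* Let $G=\{|\ell|<1\}$ and $A=\{\ell>-1\}$. By Lemma 6, $\mu(G)\ge1-D\ge1/2$. From $\varphi=e^\ell/Z$ we get

$$
\sigma(A)/e\le Z\le2e\,\sigma(A).\tag{9}
$$

We claim that

$$
\sigma(A)\ge c\qquad\text{and}\qquad1-\sigma(A)\le CmD.\tag{10}
$$

We may assume $\sigma(A)=\Phi(z)<1$. By Lemma 3, $\ell$ is $Cm^{3/2}$-Lipschitz, so the $cm^{-3/2}$-neighbourhood of $A$ lies in $\{\ell>-2\}$. By (Isoperimetry) and (9), with $h=c/m$,

$$
\Phi(z+h)-\Phi(z)\le\sigma(-2<\ell\le-1)\le e^2ZD\le CD\,\Phi(z).
$$

If $z\ge0$, the left side is at least $ch(1-\Phi(z))$, and (10) follows. If $z<0$, it is at least $ch(1+|z|)\Phi(z)$. Then $1+|z|\le CmD\le C$ by Lemma 6, and (10) follows again. In particular $c\le Z\le C$.

On $A$ we have $|1-e^{-\ell/2}|\le\min(|\ell|,1)$. So

$$
\|e^{\ell/2}-1\|_\sigma^2\le1-\sigma(A)+ZD\le CmD.
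$$

Since $\sqrt\varphi=e^{\ell/2}/\|e^{\ell/2}\|_\sigma$, we have $H\le2\|e^{\ell/2}-1\|_\sigma$. This gives $H^2\le CmD$.

Let $Y$ be a unit harmonic of degree $1\le k\le34$. Since $\varphi\le C$ on $G$, Lemma 4 gives

$$
|\mathbb E_\mu Y|\sqrt{\mu(G)}\le\|Y1_G\|_\mu+\sqrt{\operatorname{Var}_\mu Y}\le C\sqrt{b_{k-1}}.
$$

Hence $b_k\le Cb_{k-1}$, and so $b_k\le C$. Finally,

$$
\mathbb E_\mu Y=\int Y(\sqrt\varphi+1)(\sqrt\varphi-1)\,d\sigma\le(\sqrt{b_k}+1)H,
$$

which gives the bound on $a_k$. ∎

### 2.1 Proof of Theorem 1

We first show that (3) implies

$$
H^2\le Cm^2\varepsilon.\tag{11}
$$

By Lemmas 5 and 7, and because $\lambda_4<0$,

$$
\mathbb E_\mu u\le Cm^{-2}D+m^{-6},\qquad\|u\|_\mu^2\le Cm^{-3}D+Cm^{-12}.
$$

So (8) gives $D\le C(D/m+m\varepsilon+m^{-5})$. For large $m$ the term $D/m$ is absorbed, and Lemma 7 gives

$$
H^2\le C(m^2\varepsilon+m^{-4}).
$$

This proves (11) when $\varepsilon\ge m^{-6}$.

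Suppose $\varepsilon<m^{-6}$, so that $H\le Cm^{-2}$. We have $\kappa\le C\sqrt m$. Since $\tau$ has density at most $C\sqrt m$, also $\|\kappa(\tau)\|_2\le C\sqrt m$. Furthermore $\int|\varphi-1|\,d\sigma\le2H$ and $\|(1-\varphi)_+\|_\sigma\le2H$. So at every point,

$$
u=[\kappa](\varphi-1)\le[\kappa_+](\varphi-1)_++[\kappa_-](1-\varphi)_+\le C\sqrt m\,H\le Cm^{-3/2}.
$$

By (4), $\ell\le1$, so $\varphi\le C$ everywhere. Hence $\|\varphi-1\|_\sigma^2\le CH^2\le CmD$. We can now use Parseval's identity in place of Lemma 5:

$$
\mathbb E_\mu u=\sum_{k\ge4}\lambda_ka_k^2\le\lambda_6\|\varphi-1\|_\sigma^2\le Cm^{-2}D,
$$

$$
\|u\|_\mu^2\le C\|u\|_\sigma^2\le C\lambda_4^2\|\varphi-1\|_\sigma^2\le Cm^{-3}D.
$$

Now (8) gives $D\le C(D/m+m\varepsilon)$. So $D\le Cm\varepsilon$, and (11) follows.

Let $E$ be the centered ball with $|E|=|K|$, and put $\phi=\varphi^{m/(m+p)}$. Since $|\phi-1|\le|\varphi-1|$,

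$$
\operatorname{dist}(K)\le\frac{|K\triangle E|}{|K|}=\int\left|\frac\phi{\int\phi\,d\sigma}-1\right|d\sigma\le2\int|\phi-1|\,d\sigma\le4H.\tag{12}
$$

Finally, let $K$ be any body, and put $\varepsilon=\max\{0,\ln(r_p(B)/r_p(K))\}$. Both $r_p$ and $\operatorname{dist}$ are linearly invariant, so we may place $K$ as in Lemma 2.

If $\varepsilon=0$, then (11) gives $\varphi\equiv1$. So $K$ is an ellipsoid and $r_p(K)=r_p(B)$.

If $\varepsilon>0$, then $r_p(K)=e^{-\varepsilon}r_p(B)$, and we need $\operatorname{dist}(K)^2\le Cm^2\varepsilon$. For $\varepsilon\le m^{-2}$ this follows from (11) and (12). For larger $\varepsilon$ it holds because $\operatorname{dist}(K)\le2$. ∎

## 3 Proof of Theorem 2

In this section $\operatorname{Cov}X$ is a multiple of the identity, which a linear map ensures. Equivalently, $(\rho^{m+2})_2=0$. Let $U$ be uniform on $[-1,1]$, so that $M_1(U)=1/2$ and $M_0(U)=1/e$.

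**Lemma 8.** *If $\operatorname{Cov}X=(s^2/3)I$, then $h_K(\theta)\ge s$ and $M_p(\langle X,\theta\rangle)\le sM_p(U)$ for all unit $\theta$.*

*Proof.* The variable $\langle X,\theta\rangle$ is symmetric and unimodal. By Khinchine's representation it has the law of $U\zeta$, with $\zeta\in[0,h_K(\theta)]$ independent of $U$. Then $\mathbb E\zeta^2=s^2$, which gives both claims. ∎

### 3.1 Proof of Theorem 2

We start with the bounds for all $m$. Since $ms^2/3=\mathbb E|X|^2\le\frac m{m+2}\max\rho^2$, Lemmas 1 and 8 give $r_p(K)\le M_p(U)\sqrt{3/(m+2)}$. A standard normal variable $\gamma$ is a coordinate of a uniform point of $B$ times an independent $\chi_{m+2}$ variable. So $M_p(\gamma)\le r_p(B)\sqrt{m+2}$, and

$$
\frac{r_p(K)}{r_p(B)}\le\frac{\sqrt3\,M_p(U)}{M_p(\gamma)}.
$$

Here $M_1(\gamma)>0.797$ and $M_0(\gamma)>0.529$, which gives the constants $1.09$ and $1.21$.

Now suppose $r_p(K)\ge r_p(B)$, and define $\omega$ by $e^{2\omega}=M_p(U)/r_p(B)$. By Lemma 8, $sB\subset K\subset se^{2\omega}B$. Dilate $K$ so that $|\ln\rho|\le\omega$.

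Write $a=\rho(\theta)$, $b=\rho(y)$ and $\Delta_j=\int_b^at^{j-1}dt$. In polar coordinates, the inequality $\rho(\theta)\le M_p(\langle X,\theta\rangle)/r_p(B)$ reads

$$
\int b^m\Delta_p\,d\sigma(y)\le[\kappa]\rho^{m+p}(\theta).
$$

Multiply by $a^{m+2}$, integrate, and symmetrize in $\theta$ and $y$. With $F=\rho^{m+p}/(m+p)$ and $G=\rho^{m+2}/(m+2)$, we get

$$
J:=\iint(ab)^m\Delta_p\Delta_2\,d\sigma\,d\sigma\le(m+p)(m+2)\sum_{k\ge2}\lambda_k\langle F_k,G_k\rangle .
$$

We have $G_2=0$, and $\lambda_4\le\lambda_k\le\lambda_6$ for even $k\ge4$. So each term satisfies

$$
\lambda_k\langle F_k,G_k\rangle\le\lambda_6\langle F_k,G_k\rangle+\frac{\lambda_6-\lambda_4}4\|F_k-G_k\|_\sigma^2 .
$$

The sum is therefore at most

$$
\frac12\iint\Big(\lambda_6\Delta_{m+p}\Delta_{m+2}+\frac{\lambda_6-\lambda_4}4(\Delta_{m+p}-\Delta_{m+2})^2\Big)d\sigma\,d\sigma .
$$

For $a\ne b$, the ratio $\Delta_{m+2}/\Delta_{m+p}$ lies between $e^{-(2-p)\omega}$ and $e^{(2-p)\omega}$. Hence

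$$
(\Delta_{m+p}-\Delta_{m+2})^2\le4\sinh^2\!\Big(\frac{(2-p)\omega}2\Big)\Delta_{m+p}\Delta_{m+2}.
$$

Let $S(t)=\sinh(t)/t\ge1$ and $v=\frac12\ln(a/b)$. Then $|v|\le\omega$ and $\Delta_j=2v(ab)^{j/2}S(jv)$. It follows that $J\le\vartheta J$, where

$$
\vartheta=\frac{(m+p)(m+2)}2\Big(\lambda_6+(\lambda_6-\lambda_4)\sinh^2\frac{(2-p)\omega}2\Big)S\big((m+p)\omega\big)S\big((m+2)\omega\big).
$$

Formulas (1) and (2) give the following upper bounds.

| $(p,m)$ | $(1,2)$ | $(1,3)$ | $(1,4)$ | $(1,5)$ | $(1,6)$ | $(1,7)$ | $(0,2)$ | $(0,3)$ | $(0,4)$ |
|---|---|---|---|---|---|---|---|---|---|
| $\omega\le$ | .082 | .144 | .194 | .236 | .271 | .302 | .097 | .167 | .222 |
| $\vartheta\le$ | .18 | .19 | .22 | .30 | .46 | .81 | .71 | .73 | .87 |

In each case $\vartheta<1$. The integrand of $J$ is positive when $a\ne b$ and zero otherwise, so $\rho$ is constant. Thus $K$ is an ellipsoid and $r_p(K)=r_p(B)$. ∎

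## 4 Proof of Theorem 3

We intersect the ball with random slabs, following a construction of Nazarov [N]. Let $L=m^{10}$, and choose $a$ with $\mathbf{Prob}(|\tau|>a)=1/L$. For independent $\sigma$-random points $z_1,\dots,z_L$, let

$$
K=\{y\in B:\ |\langle y,z_i\rangle|\le a\text{ for all }i\}.
$$

A point of length $r\le1$ lies in $K$ with probability $g(r)=(1-\mathbf{Prob}(r|\tau|>a))^L$. Note that $g(1)\to1/e$ as $m\to\infty$.

**Lemma 9.** *For large $m$ and $0\le r\le1$, we have $0\le g(r)-g(1)\le C(1-r)\ln m$.*

*Proof.* The function $g$ is nonincreasing, and the upper bound is trivial for $r<1/2$. By concentration on the sphere, $a\le C\sqrt{(\ln m)/m}$. The density $q$ of $|\tau|$ is proportional to $(1-s^2)^{(m-3)/2}$. It is decreasing, and it changes by a bounded factor on $[a,a+(m\ln m)^{-1/2}]$. So $Lq(a)\le C\sqrt{m\ln m}$. For $r\ge1/2$ it remains to note that $g(r)-g(1)\le Lq(a)\,a\,(1/r-1)$. ∎

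### 4.1 Proof of Theorem 3

Let $V$ be uniform in $B$ and $R=|V|$. We have $\mathbb E(1-R)=1/(m+1)$ and $\mathbb E(1-R)^2\le2/m^2$. By Lemma 9,

$$
\mathbb Eg(R)=g(1)+o(1),\qquad\frac{\mathbb E\,Rg(R)}{\mathbb Eg(R)}\ge\frac m{m+1}-\frac{C\ln m}{m^2}.\tag{13}
$$

Fix $\psi:B\to[0,1]$. Changing one $z_i$ changes $|B|^{-1}\int_K\psi$ by at most $1/L$. By McDiarmid's bounded differences inequality,

$$
\left|\frac1{|B|}\int_K\psi-\mathbb E\,\psi(V)g(R)\right|\le m^{-3}\tag{14}
$$

fails with probability at most $2e^{-2m^4}$. We apply this to three families of functions.

* The constant $1$.
* The functions $|\langle\cdot,\theta\rangle|$, for $\theta$ in an $m^{-3}$-net of the sphere of size $e^{Cm\ln m}$.
* A $0.01$-net, in $L^1$ of the law of $V$, for the indicators of centered ellipsoids. This class has VC dimension at most $m^2$, so a net of size $e^{Cm^2}$ exists [H].

For large $m$, some $K$ satisfies (14) for all these functions. For this $K$ and every unit $\theta$, (13) gives

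$$
\mathbb E|\langle X,\theta\rangle|\ge\frac{\mathbb E|\tau|\;\mathbb E\,Rg(R)-2m^{-3}}{\mathbb Eg(R)+m^{-3}}\ge r_1(B)\left(1-\frac{C\ln m}{m^2}\right).
$$

Since $h_K\le1$ on the sphere, Lemma 1 gives the bound on $r_1(K)$.

Also $|K|/|B|=1/e+o(1)$. For every centered ellipsoid $E$, (13) and (14) give

$$
\frac{|K\cap E|}{|B|}\le g(1)\frac{|E|}{|B|}+0.02+o(1),
$$

uniformly in $E$. If $|E|=|K|$, then $|K\cap E|/|K|\le1/e+0.02e+o(1)<1/2$. Hence $|K\triangle E|>|K|$, and $\operatorname{dist}(K)\ge1$. ∎
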